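\documentclass[final,leqno]{siamltex}

\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hs}{\tilde H^s(\Omega)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\smallskip\noindent\framebox{#1}}

\title{Fractional semilinear optimal control: a short proof of the
$O(h)$ error estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a control constrained optimal control problem for a monotone
semilinear equation with the integral fractional Laplacian $(-\Delta)^s$.
The domain is a bounded convex $C^2$ subset of $\R^n$, with $n\in\{2,3\}$ and
$n/4<s<1$. Controls are approximated by piecewise constants and states by
piecewise linears on quasi-uniform meshes. We give a short proof of an error
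estimate stated by Ot\'arola, under a subset of his assumptions on the data:
if discrete local minima with uniformly bounded states converge to a local
minimum that satisfies the second order sufficient condition, then the error
in $L^2$ is $O(h)$. The nonlinear part of the proof is one passage to the limit
in the optimality system, combined with the monotonicity of the projection onto
an interval. The finite element estimates for linear problems that it needs are
proved as well.
\end{abstract}

\begin{keywords}
optimal control, integral fractional Laplacian, semilinear equations,
projection formula, finite elements, a priori error estimates.
\end{keywords}

\begin{AMS}
35R11, 49K20, 49M25, 65N15, 65N30.
\end{AMS}

\section{Introduction}
The subject of this note is the rate of convergence of a finite element scheme
for a \emph{fractional semilinear optimal control problem}. Let
$n\in\{2,3\}$ and $s\in(n/4,1)$, and let $\Omega\subset\R^n$ be a bounded convex
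domain with $C^2$ boundary. Given $\alpha>0$ and real numbers
$\mathfrak a<\mathfrak b$, one minimizes
\begin{equation}\label{eq:cost}
 J(u,z):=\int_\Omega L(x,u(x))\dd x+\frac{\alpha}{2}\int_\Omega z(x)^2\dd x
\end{equation}
over the pairs that satisfy $\mathfrak a\le z\le\mathfrak b$ a.e.\ in $\Omega$ and
\begin{equation}\label{eq:state_strong}
 (-\Delta)^su+a(\cdot,u)=z\ \text{ in }\Omega,\qquad
 u=0\ \text{ in }\Omega^c:=\R^n\setminus\Omega .
\end{equation}
The functions $a$ and $L$ are described in section \ref{sec:assumptions}.
The operator is the \emph{integral} fractional Laplacian,
\[
 (-\Delta)^sw(x)=C(n,s)\,\mathrm{p.v.}\int_{\R^n}
 \frac{w(x)-w(y)}{|x-y|^{n+2s}}\dd y,
\]
normalized so that its Fourier symbol is $|\xi|^{2s}$.

The linear--quadratic problem was discretized in \cite{DGO} and the semilinear
one by Ot\'arola in \cite{O1}. The main error estimate of the latter work,
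\cite[Theorem 7.5]{O1}, concerns piecewise constant discrete local minima
$\bar z_h$ that converge to a local minimum $\bar z$. On smooth convex domains,
under the second order sufficient condition and a uniform bound for the discrete
states, it asserts that
\[
 \|\bar z-\bar z_h\|_{L^2(\Omega_h)}\lesssim h^\gamma,\qquad
 \gamma=\min\{1,s+\tfrac12-\epsilon\},
\]
where $\Omega_h$ is the meshed domain. As $s>n/4\ge1/2$, this means $\gamma=1$.
The argument in \cite{O1} first upgrades the second order condition to
coercivity on an enlarged cone. It then derives a growth inequality for the
derivative of the reduced cost along the discrete minima, and combines it with
error estimates for several auxiliary semilinear and adjoint problems. These
rest in turn on the pseudodifferential regularity theory of \cite{Grubb}.
The same plan is followed in \cite{O2,BFOQ}, which treat Lipschitz polytopes,
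smaller values of $s$, and, in \cite{BFOQ}, sparse controls. We do not consider
those extensions.

We prove the estimate with $\gamma=1$, under the hypotheses just listed, in
Theorem \ref{thm:main}. The proof has three parts.
\begin{enumerate}
\item[(i)] \emph{One passage to the limit:} If the error is not $O(h)$, we divide
the error equations by it. In the limit we find a direction $v$ and its
linearized adjoint state $q$. Monotonicity of the projection onto
$[\mathfrak a,\mathfrak b]$ gives $(q,v)\le-\alpha$, and this contradicts the
second order condition at once. No enlarged cone, growth inequality, auxiliary
nonlinear problem, or regularity of $\bar z$ is used; see section
\ref{sec:fem_control}.
\item[(ii)] \emph{Linear error estimates:} On a convex domain, a smoothed and
contracted copy of the solution of the linear problem is an admissible test
function. The resulting energy identity gives both $H^1$ regularity and the
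$L^2$ error bound $O(h)$; see Lemma \ref{lem:regularity} and Theorem
\ref{thm:linear}. The endpoint matters here. The consistency terms in \cite{O1}
are bounded by $h^{1-2\epsilon}$, which, as far as we can see, is the order
delivered by the argument written there.
\item[(iii)] \emph{Rough costs:} The statement in \cite{O1} only requires
$\partial^2L/\partial u^2$ to be dominated by a function in $L^r(\Omega)$ with
$r>n/2s$. The adjoint error estimate \cite[Theorem 6.2]{O1} takes it bounded, and
\cite{BFOQ} takes it in $L^{n/s}(\Omega)$. We cover every $r>n/2s$ in section
\ref{sec:fem_adjoint}. For $r\ge2$, hence under either of those stronger
conditions, the key estimate of that section is just H\"older's inequality.
\end{enumerate}
Besides textbook material, the only result that we use without proof is the
classical bound \eqref{eq:kernel} for the Green function.

Several of the ideas are borrowed. Arguing by contradiction with normalized
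errors is the method of \cite{ACT,CMT,CT}, and it is also used in \cite{O1}.
Linearizing an optimality system along such a sequence is familiar from the
stability theory of variational inequalities \cite{Bonnans,DR}. Obtaining
regularity from energy comparisons goes back to Savar\'e \cite{Savare}.
Borthagaray and Nochetto \cite{BN} combined it with a bootstrap for
$(-\Delta)^s$ on Lipschitz domains, and Lemma \ref{lem:regularity} is a form of
their theorem with a proof shortened by convexity. Section \ref{sec:fem_adjoint}
uses superapproximation \cite{NS} and commutators, as do the local error
analyses \cite{BLN,FKM}.

Section \ref{sec:notation} fixes the setting. Sections \ref{sec:state} and
\ref{sec:control} deal with the state equation and the optimality conditions.
Sections \ref{sec:fem} and \ref{sec:fem_adjoint} contain the linear finite
element estimates, and section \ref{sec:fem_control} contains the main theorem.

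\section{Notation and preliminaries}\label{sec:notation}
The conditions on $n$, $s$, and $\Omega$ from the introduction are in force
throughout. They imply $s>1/2$ and $1<n/2s<2$. We set
$d(x):=\operatorname{dist}(x,\Omega^c)$ and extend functions on $\Omega$ by zero.
We write $\|\cdot\|$ for the norm of $L^2(\R^n)$, and $(\cdot,\cdot)$ for the
integral of a product or the corresponding duality pairing. Constants hidden in
$\lesssim$ do not depend on the mesh size $h$ or on the smoothing parameter $t$
introduced below.

\subsection{Assumptions}\label{sec:assumptions}
Both $a$ and $L$ are Carath\'eodory functions on $\Omega\times\R$ that are twice
continuously differentiable in $u$. Subscripts denote derivatives in $u$.
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} $a(\cdot,0)\in L^2(\Omega)$ and $a_u\ge0$.
\item\label{A2} On every set $\Omega\times[-\mathfrak m,\mathfrak m]$, the functions
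$a_u$ and $a_{uu}$ are bounded, and $a_{uu}$ is Lipschitz in $u$ uniformly in $x$.
\end{enumerate}
\begin{enumerate}[label=(B.\arabic*)]
\item\label{B1} $L(\cdot,0)\in L^1(\Omega)$ and $L_u(\cdot,0)\in L^2(\Omega)$.
\item\label{B2} For some $r>n/2s$ and every $\mathfrak m>0$, there is
$\Phi_{\mathfrak m}\in L^r(\Omega)$ with $|L_{uu}(x,u)|\le\Phi_{\mathfrak m}(x)$ on
$\Omega\times[-\mathfrak m,\mathfrak m]$.
\end{enumerate}
These conditions are assumed from now on. Lowering $r$ if necessary, we suppose
that $r\le2$. All four conditions are among the hypotheses of
\cite[Theorem 7.5]{O1}. We do not need the global Lipschitz condition on $a$ or
the fractional differentiability in $x$ that are also imposed there.

\subsection{Function spaces}
We abbreviate $H^\sigma:=H^\sigma(\R^n)$. The space $\Hs$ consists of the
functions in $H^s$ supported in $\bar\Omega$. It is the closure of
$C_0^\infty(\Omega)$ \cite[Theorem 3.29]{McLean}, it embeds compactly in
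$L^2(\Omega)$, and its dual is denoted by $H^{-s}(\Omega)$. For $v,w\in H^s$, let
\[
 \A(v,w):=\frac{C(n,s)}{2}\iint_{\R^n\times\R^n}
 \frac{(v(x)-v(y))(w(x)-w(y))}{|x-y|^{n+2s}}\dd x\dd y .
\]
Then $\|v\|_s^2:=\A(v,v)=\int|\xi|^{2s}|\hat v|^2\dd\xi$ defines an equivalent
norm on $\Hs$. We use the interpolation and Hardy inequalities
\begin{equation}\label{eq:hardy}
 \|v\|_s\le\|v\|^{1-s}\|\nabla v\|^s,\qquad \|v/d\|\lesssim\|\nabla v\|,
 \qquad v\in H_0^1(\Omega),
\end{equation}
and two consequences of the Sobolev embedding theorem:
\begin{gather}
 L^\ell(\Omega)\hookrightarrow H^{-\tau}\quad\text{if }\
 1/\ell=1/2+\tau/n,\quad 0\le\tau<1,\label{eq:sobolev}\\
 \|cv\|_{H^{-s}(\Omega)}\lesssim\|c\|_{L^r(\Omega)}\|v\|_s,\qquad v\in\Hs .
 \label{eq:multiplier}
\end{gather}
The choice $\ell=r$ in \eqref{eq:sobolev} corresponds to $\tau=n/r-n/2<2s-1$.

\section{The state equation}\label{sec:state}
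For $f\in H^{-s}(\Omega)$, let $Gf\in\Hs$ be defined by $\A(Gf,v)=(f,v)$ for all
$v\in\Hs$. On bounded $C^{1,1}$ domains, $G$ is an integral operator whose kernel
satisfies \cite{ChenSong,Kulczycki}
\begin{equation}\label{eq:kernel}
 0\le\mathcal G(x,y)\lesssim|x-y|^{2s-n}\min\{1,d(x)/|x-y|\}^s .
\end{equation}
By H\"older's inequality, $G:L^r(\Omega)\to L^\infty(\Omega)$ is bounded.

For $0\le b\in L^\infty(\Omega)$, let $K_b$ be the solution operator for the
coercive form $\A(\cdot,\cdot)+(b\,\cdot,\cdot)$. It is symmetric, and
$G=K_b+GbK_b=K_b+K_bbG$. Hence $K_b$ also maps $L^r(\Omega)$ to
$L^\infty(\Omega)$, and $I+Gb$ is invertible on $L^\infty(\Omega)$, with inverse
$I-K_bb$.

\subsection{Well-posedness}
The following fact is standard; compare \cite[Theorem 3.1]{O1}.

\begin{proposition}[well-posedness]\label{pro:wellposed}
For each $z\in L^2(\Omega)$, exactly one function
$u=:\mathcal Sz\in\Hs\cap L^\infty(\Omega)$ satisfies $u=G(z-a(\cdot,u))$.
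\end{proposition}
\begin{proof}
Let $U:=G|z-a(\cdot,0)|\ge0$, and truncate the second argument of $a$ at
$\pm\|U\|_{L^\infty(\Omega)}$. The truncated equation is the Euler equation of a
coercive convex functional, so it has a solution $u$. Test the equation for
$\pm u-U$ with $(\pm u-U)_+$. Since $a$ is monotone and
$\A(w,w_+)\ge\|w_+\|_s^2$, we get $|u|\le U$, so the truncation is inactive.
Monotonicity gives uniqueness.
\end{proof}

\subsection{Regularity estimates}
Choose coordinates so that $B(0,R)\subset\Omega$. Fix an even function
$0\le\eta\in C_0^\infty(B(0,1))$ with integral one. For $0<t\le\min\{1,R/4\}$, set
\[
 M_tv(x):=\int\eta(y)\,v(\lambda x-ty)\dd y,\qquad \lambda:=1+4t/R\le2 .
\]
Let $v\in L^2(\Omega)$. By convexity,
$\lambda^{-1}\bar\Omega+B(0,4t/\lambda)\subset\Omega$. Therefore
$d\ge3t/\lambda>t$ on the support of $M_tv$, that is,
\begin{equation}\label{eq:support}
 M_tv\in C_0^\infty(\{d>t\}).
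\end{equation}
Let $m(\xi):=\int\eta(y)\cos(\xi\cdot y)\dd y$. This function decays rapidly and
satisfies $1-m(\xi)^2\gtrsim\min\{1,|\xi|\}^2$. A change of variables gives
\begin{equation}\label{eq:scaling}
 \int|\xi|^{2\sigma}|\widehat{M_tv}|^2\dd\xi
 =\lambda^{2\sigma-n}\int m(t\xi)^2|\xi|^{2\sigma}|\hat v|^2\dd\xi,
 \qquad\sigma\ge0 .
\end{equation}
Finally,
\begin{equation}\label{eq:smoothing}
 \|v-M_tv\|_{H^\tau}\lesssim t^{\sigma-\tau}\|v\|_{H^\sigma},\qquad
 0\le\tau\le1,\quad\tau\le\sigma\le\tau+1 .
\end{equation}
Indeed, $x\mapsto\lambda x-ty$ moves the points of a bounded set by $O(t)$, and
$\nabla M_tv=\lambda M_t\nabla v$. This proves \eqref{eq:smoothing} for integer
$\tau$ and $\sigma$ and functions supported in a fixed ball. For the other
exponents, interpolate $v\mapsto(I-M_t)(\zeta v)$, where
$\zeta\in C_0^\infty(\R^n)$ equals one on $\Omega$.

\begin{lemma}[regularity by dilation]\label{lem:regularity}
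Let $0\le\tau<2s-1$, $f\in H^{-\tau}$, and $u=Gf$. Then
$\|u\|_{H^1}\lesssim\|f\|_{H^{-\tau}}$. If $f\in L^2(\Omega)$, then also
\begin{equation}\label{eq:regularity}
 \|u-M_tu\|_s+t^{2-s}\|D^2M_tu\|\lesssim t^{1/2}\|f\| .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:support}, $u-M_tu$ is a test function, so
\[
 \|u-M_tu\|_s^2+\|u\|_s^2-\|M_tu\|_s^2=2\A(u,u-M_tu)=2(f,u-M_tu).
\]
Suppose that $u\in H^\sigma$ with $s\le\sigma\le1$. Apply \eqref{eq:scaling}, with
$\lambda^{2s-n}\le1$, on the left and \eqref{eq:smoothing} on the right:
\begin{equation}\label{eq:energy}
 \|u-M_tu\|_s^2+\int\min\{1,t|\xi|\}^2|\xi|^{2s}|\hat u|^2\dd\xi
 \lesssim t^{\sigma-\tau}\|f\|_{H^{-\tau}}\|u\|_{H^\sigma}.
\end{equation}
Let $\kappa:=(2s-1-\tau)/4>0$, so that $2(\sigma+\kappa-s)<\sigma-\tau$.
Using \eqref{eq:energy} on the dyadic shells $1/t\le|\xi|<2/t$ and summing, we
obtain $\|u\|_{H^{\sigma+\kappa}}\lesssim\|u\|_{H^\sigma}+\|f\|_{H^{-\tau}}$.
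Since $\|u\|_{H^s}\lesssim\|f\|_{H^{-\tau}}$, finitely many steps give the $H^1$
bound.

Now take $\tau=0$ and $\sigma=1$ in \eqref{eq:energy}. As
$|t\xi|^{4-2s}m(t\xi)^2\lesssim\min\{1,t|\xi|\}^2$, identity \eqref{eq:scaling}
shows that the integral in \eqref{eq:energy} controls
$t^{4-2s}\|D^2M_tu\|^2$. This proves \eqref{eq:regularity}.
\end{proof}

\section{The optimal control problem}\label{sec:control}
The problem is to minimize $j(z):=J(\mathcal Sz,z)$ over
$\Z_{ad}:=\{z\in L^2(\Omega):\mathfrak a\le z\le\mathfrak b\text{ a.e.}\}$.
Local minima are understood in $L^2(\Omega)$. We recall the usual computation of
the derivatives of $j$; see \cite[Chapter 4]{Troltzsch}.

\subsection{First order conditions}
The map $(u,z)\mapsto u-G(z-a(\cdot,u))$ is of class $C^2$ from
$L^\infty(\Omega)\times L^2(\Omega)$ to $L^\infty(\Omega)$. Its derivative in $u$
is the invertible operator $I+Ga_u(\cdot,u)$. By the implicit function theorem,
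$\mathcal S:L^2(\Omega)\to L^\infty(\Omega)$ is of class $C^2$. With
$u=\mathcal Sz$ and $K=K_{a_u(\cdot,u)}$, its derivatives are
$\mathcal S'(z)v=Kv$ and $\mathcal S''(z)v^2=-K(a_{uu}(\cdot,u)(Kv)^2)$.
Define the adjoint state $p:=KL_u(\cdot,u)\in\Hs\cap L^\infty(\Omega)$. The chain
rule and the symmetry of $K$ give
\begin{align}
 j'(z)v&=(p+\alpha z,v),\notag\\
 j''(z)v^2&=\alpha\|v\|^2
 +\big([L_{uu}(\cdot,u)-p\,a_{uu}(\cdot,u)]Kv,Kv\big).\label{eq:hessian}
\end{align}
Let $\Pi$ be the projection of $\R$ onto $[\mathfrak a,\mathfrak b]$. A local minimum
$\bar z$ satisfies $j'(\bar z)(z-\bar z)\ge0$ for all $z\in\Z_{ad}$. Together with
its state and adjoint state, it therefore solves
\begin{equation}\label{eq:system}
 \bar u=G(\bar z-a(\cdot,\bar u)),\quad
 \bar p=G(L_u(\cdot,\bar u)-a_u(\cdot,\bar u)\bar p),\quad
 \bar z=\Pi(-\bar p/\alpha).
\end{equation}
Since $L_u(\cdot,\bar u)\in L^r(\Omega)$, Lemma \ref{lem:regularity} and
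\eqref{eq:sobolev} show that $\bar p\in H_0^1(\Omega)$.

\subsection{The second order condition}
The critical cone $C_{\bar z}$ is the set of all $v\in L^2(\Omega)$ such that,
almost everywhere,
\begin{equation}\label{eq:cone}
 v\ge0\text{ on }\{\bar z=\mathfrak a\},\quad
 v\le0\text{ on }\{\bar z=\mathfrak b\},\quad
 v=0\text{ on }\{\bar p+\alpha\bar z\ne0\}.
\end{equation}
The second order sufficient condition is
\begin{equation}\label{eq:ssc}
 j''(\bar z)v^2>0\qquad\forall v\in C_{\bar z}\setminus\{0\}.
\end{equation}

\section{Finite element approximation of linear fractional PDEs}\label{sec:fem}
We use the meshes of \cite[Section 5]{O1}. Thus $\{\T_h\}$ is a quasi-uniform
family of conforming simplicial meshes, of maximal diameter $h$, of open convex
polytopes $\Omega_h\subset\Omega$. The boundary nodes lie on $\partial\Omega$, and
$|\Omega\setminus\Omega_h|\lesssim h^2$. The space $\V_h\subset H_0^1(\Omega)$
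consists of the continuous functions that are affine on each $T\in\T_h$ and
vanish outside $\Omega_h$.

We always take $h$ sufficiently small. Then $\{d>h\}\subset\Omega_h$, because the
convex set $\{d>h\}$ meets $\Omega_h$ but not $\partial\Omega_h$. Let $I_h$ be the
Lagrange interpolation operator. By \eqref{eq:hardy} and the standard
interpolation estimates \cite[Chapter 4]{BS},
\begin{equation}\label{eq:lagrange}
 \|w-I_hw\|_s\lesssim h^{2-s}\|D^2w\|,\qquad w\in C_0^\infty(\Omega_h).
\end{equation}
Let $R_h$ be the $\A$-orthogonal projection of $\Hs$ onto $\V_h$. The Galerkin
solution operator is $G_h:=R_hG$, and it is symmetric.

\subsection{Error estimates}
The function $I_hM_hGf$ provides the approximation that we need.

\begin{theorem}[linear error estimates]\label{thm:linear}
For $f\in L^2(\Omega)$ and $g\in H^{-s}(\Omega)$,
\begin{gather}
 \|(G-G_h)f\|_s\lesssim h^{1/2}\|f\|,\qquad
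 \|(G-G_h)f\|\lesssim h\|f\|,\label{eq:linear}\\
 \|(G-G_h)g\|\lesssim h^{1/2}\|g\|_{H^{-s}(\Omega)}.\label{eq:linear_dual}
\end{gather}
\end{theorem}
\begin{proof}
Let $u=Gf$. By \eqref{eq:support}, \eqref{eq:lagrange}, and \eqref{eq:regularity},
\[
 \|u-R_hu\|_s\le\|u-I_hM_hu\|_s\lesssim h^{1/2}\|f\| .
\]
The other two bounds follow from this one and the identity
$(f,(G-G_h)g)=\A((G-G_h)f,(G-G_h)g)$.
\end{proof}

\subsection{Convergence properties}
The next lemma will be applied once to the state and once to the adjoint state.

\begin{lemma}[stability and convergence]\label{lem:convergence}
Let $0\le b_h\le C$, $f_h\in H^{-s}(\Omega)$, and $w_h,\varepsilon_h\in L^2(\Omega)$
satisfy $w_h=\varepsilon_h+G_h(f_h-b_hw_h)$. Then
\begin{equation}\label{eq:stability}
 \|w_h-\varepsilon_h\|_s\lesssim\|f_h\|_{H^{-s}(\Omega)}+\|\varepsilon_h\| .
\end{equation}
Suppose that, along a sequence $h\downarrow0$, we have $\|\varepsilon_h\|\to0$,
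$b_h\to b$ a.e., and $f_h\rightharpoonup f$ in $H^{-s}(\Omega)$. Then
$w_h-\varepsilon_h\rightharpoonup K_bf$ in $\Hs$ and $w_h\to K_bf$ in $L^2(\Omega)$.
\end{lemma}
\begin{proof}
The function $\chi_h:=w_h-\varepsilon_h\in\V_h$ satisfies
\[
 \A(\chi_h,\varphi_h)+(b_h\chi_h,\varphi_h)=(f_h-b_h\varepsilon_h,\varphi_h)
 \qquad\forall\varphi_h\in\V_h .
\]
The choice $\varphi_h=\chi_h$ gives \eqref{eq:stability}. The choice
$\varphi_h=I_h\varphi$, with $\varphi\in C_0^\infty(\Omega)$, identifies every weak
limit of $\chi_h$ as $K_bf$. Compactness of $\Hs\hookrightarrow L^2(\Omega)$ gives
the last claim.
\end{proof}

\section{Finite element estimates for the adjoint equation}\label{sec:fem_adjoint}
In the adjoint equation, the state and its error are multiplied by a coefficient
that is only in $L^r(\Omega)$. We show that this does not reduce the order.

\begin{theorem}[rough coefficients]\label{thm:rough}
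For $c\in L^r(\Omega)$ and $g\in L^2(\Omega)$,
\begin{equation}\label{eq:rough}
 \|(G-G_h)(c\,Gg)\|+\|G_h(c\,(G-G_h)g)\|\lesssim h\|c\|_{L^r(\Omega)}\|g\| .
\end{equation}
\end{theorem}
\begin{proof}
Let $u:=Gg$, $u_h:=R_hu$, and $e:=u-u_h$. It suffices to prove
\begin{equation}\label{eq:trilinear}
 |(c\,Gf,e)|\lesssim h\|c\|_{L^r(\Omega)}\|f\|\|g\|\qquad\forall f\in L^2(\Omega).
\end{equation}
Indeed, by the symmetry of $G$ and $G_h$, this bounds both $\|G(ce)\|$ and, with
the roles of $f$ and $g$ exchanged, the first term in \eqref{eq:rough}. The
remainder $\|(G-G_h)(ce)\|$ is bounded by \eqref{eq:linear_dual},
\eqref{eq:multiplier}, and \eqref{eq:linear}.

If $r=2$, then $|(c\,Gf,e)|\le\|c\|\|Gf\|_{L^\infty(\Omega)}\|e\|$, and the proof is
finished.

For $r<2$ we use the decay of $Gf$ at the boundary. Since $n/r<2s$, we can choose
$\beta\in(2s-1,s)$ and $\tau\in[0,2s-1)$ with $\tau>\beta+n/r-2s$. Take
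$\delta\in C^2(\bar\Omega)$ comparable to $d$, and put $\omega:=\delta^\beta$. Then
$\omega\in C^{0,\beta}(\R^n)$, and $|D^k\omega|\lesssim d^{\beta-k}$ in $\Omega$ for
$k\le2$. By Hardy's inequality, multiplication by $\omega$ is bounded on
$H_0^1(\Omega)$.

\step{1} \emph{The dual problem.} By \eqref{eq:kernel},
$\mathcal G(x,y)\lesssim\omega(x)|x-y|^{2s-\beta-n}$. Define $\ell$ by
$1/\ell=1/2+\tau/n-1/r$, so that $1/\ell>1/2-(2s-\beta)/n>0$. Young's inequality
gives $\|Gf/\omega\|_{L^\ell(\Omega)}\lesssim\|f\|$. By H\"older's inequality,
\eqref{eq:sobolev}, and Lemma \ref{lem:regularity}, the function
$\psi:=G(c\,Gf/\omega)$ satisfies
\begin{equation}\label{eq:dual}
 \|\psi\|_{H^1}\lesssim\|c\|_{L^r(\Omega)}\|f\|,\qquad
 (c\,Gf,e)=\A(\psi,\omega e).
\end{equation}

\step{2} \emph{A commutator.} For $v\in C_0^\infty(\Omega)$,
\[
 (-\Delta)^s(\omega v)-\omega(-\Delta)^sv=v(-\Delta)^s\omega
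 -C(n,s)\int\frac{(\omega-\omega(\cdot+y))(v-v(\cdot+y))}{|y|^{n+2s}}\dd y .
\]
Use Taylor's formula for $|y|<d/2$ and H\"older continuity for $|y|\ge d/2$. This
gives $|(-\Delta)^s\omega|\lesssim d^{\beta-2s}\lesssim1/d$ in $\Omega$, so Hardy's
inequality bounds the first term in $L^2$. The $L^2$ norm of the second term is
at most a multiple of
$\|v\|_{H^1}\int\min\{1,|y|\}^{1+\beta}|y|^{-n-2s}\dd y$, and this integral is
finite because $1+\beta>2s$. By density,
\begin{equation}\label{eq:commutator}
 |\A(\omega v,\varphi)-\A(v,\omega\varphi)|\lesssim\|v\|_{H^1}\|\varphi\|
 \qquad\text{if }v\in H_0^1(\Omega)\text{ and }\varphi,\omega\varphi\in H^s .
\end{equation}
The same splitting gives
$\int|\omega(x)-\omega(x+y)|^2|y|^{-n-2s}\dd y\lesssim d(x)^{2\beta-2s}$ for
$x\in\Omega$. This bound is integrable, so $\omega\in\Hs$. Hence
\eqref{eq:commutator} applies with $v=u$ and any $\varphi\in C_0^\infty(\R^n)$, for
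which $\A(u,\omega\varphi)=(g,\omega\varphi)$. We get
$|\A(\omega u,\varphi)|\lesssim\|g\|\|\varphi\|$, and therefore
\begin{equation}\label{eq:weighted}
 \|\omega u\|_{H^{2s}}\lesssim\|g\| .
\end{equation}

\step{3} \emph{Approximation.} For $\sigma\in\{1,2s\}$, functions $v\in H^\sigma$
supported in $\bar\Omega$, and $\chi\in\V_h$, we claim that
\begin{gather}
 \|v-R_hv\|_s\lesssim h^{\sigma-s}\|v\|_{H^\sigma},\qquad
 \|R_hv\|_{H^1}\lesssim\|v\|_{H^1},\label{eq:ritz}\\
 \|\omega\chi-R_h(\omega\chi)\|_s\lesssim h^s\|\chi\|_{H^1}.\label{eq:super}
\end{gather}
By \eqref{eq:scaling}, $\|D^2M_hv\|\lesssim h^{\sigma-2}\|v\|_{H^\sigma}$. With
\eqref{eq:smoothing} and \eqref{eq:lagrange}, this gives
$\|v-I_hM_hv\|_s\lesssim h^{\sigma-s}\|v\|_{H^\sigma}$ and
$\|I_hM_hv\|_{H^1}\lesssim\|v\|_{H^1}$. The inverse inequality
$\|\chi\|_{H^1}\lesssim h^{s-1}\|\chi\|_s$, applied to $R_hv-I_hM_hv$, completes
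the proof of \eqref{eq:ritz}.

Next let $E:=\omega\chi-I_h(\omega\chi)$ and $N:=|\nabla\chi|+|\chi|/d$. On every
$T\in\T_h$,
\[
 \|E\|_{L^2(T)}+h\|\nabla E\|_{L^2(T)}\lesssim h^{1+\beta}\|N\|_{L^2(T)} .
\]
If $d\ge h$ on $T$, this follows from $|D^2(\omega\chi)|\lesssim h^{\beta-1}N$.
Otherwise $d\le2h$ on $T$, and the two parts of $E$ satisfy the bound separately,
because $|\omega\chi|+h|\nabla(\omega\chi)|\lesssim h^{1+\beta}N$ and
$|T|^{1/2}\|\omega\chi\|_{L^\infty(T)}\lesssim h^\beta\|\chi\|_{L^2(T)}$.
Summing over $T$ and using \eqref{eq:hardy}, we get
$\|E\|_s\lesssim h^{1+\beta-s}\|\chi\|_{H^1}$, which implies \eqref{eq:super}.

\step{4} \emph{Conclusion.} Let $\psi_h:=R_h\psi$. By Galerkin orthogonality,
\begin{align*}
 \A(\psi,\omega e)={}&\A\big(\psi-\psi_h,(I-R_h)(\omega u-\omega u_h)\big)
 +\A\big((I-R_h)(\omega\psi_h),e\big)\\
 &+\big[\A(\psi_h,\omega e)-\A(\omega\psi_h,e)\big].
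\end{align*}
By \eqref{eq:commutator}--\eqref{eq:super}, \eqref{eq:linear}, and Lemma
\ref{lem:regularity}, the three terms are bounded by $\|\psi\|_{H^1}\|g\|$ times
multiples of $h^{1-s}h^s$, $h^sh^{1/2}$, and $h$, respectively. Since $s>1/2$,
\eqref{eq:dual} now gives \eqref{eq:trilinear}.
\end{proof}

\section{Finite element approximation of the optimal control problem}
\label{sec:fem_control}
Let $\Z_{ad,h}$ be the set of functions on $\Omega_h$ that are constant on each
$T\in\T_h$ and take values in $[\mathfrak a,\mathfrak b]$. Let $P_hw$ equal the mean
of $w$ on each $T\in\T_h$, and zero outside $\Omega_h$.

\subsection{The discrete problem}
The scheme minimizes
\[
 j_h(z_h):=\int_{\Omega_h}\Big(L(x,u_h)+\frac\alpha2z_h^2\Big)\dd x
 \quad\text{over }\Z_{ad,h},\qquad u_h=G_h(z_h-a(\cdot,u_h)).
\]
The discrete state is well defined, as it minimizes a strictly convex coercive
function on $\V_h$. The computation of section \ref{sec:control}, now in finite
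dimensions, gives $j_h'(z_h)v_h=(p_h+\alpha z_h,v_h)$, where $p_h$ is the discrete
adjoint state. Varying one element at a time, we see that a discrete local
minimum satisfies
\begin{equation}\label{eq:system_h}
\begin{gathered}
 \bar u_h=G_h(\bar z_h-a(\cdot,\bar u_h)),\qquad
 \bar p_h=G_h(L_u(\cdot,\bar u_h)-a_u(\cdot,\bar u_h)\bar p_h),\\
 \bar z_h=\Pi(-P_h\bar p_h/\alpha)\quad\text{in }\Omega_h .
\end{gathered}
\end{equation}
We set $\bar z_h:=\bar z$ in $\Omega\setminus\Omega_h$, which does not affect these
equations.

\subsection{Error equations}
Let $\bar z$ and $\bar z_h$ be continuous and discrete local minima, and put
$\rho_h:=\|\bar z_h-\bar z\|$. As in \cite{O1}, we \emph{assume} that
\begin{equation}\label{eq:bounded}
 \sup_h\|\bar u_h\|_{L^\infty(\Omega)}<\infty .
\end{equation}
With $u_\theta:=\bar u+\theta(\bar u_h-\bar u)$, define
$\tilde b_h:=a_u(\cdot,\bar u_h)$ and
\[
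 b_h:=\int_0^1a_u(\cdot,u_\theta)\dd\theta,\qquad
 c_h:=\int_0^1\big[L_{uu}(\cdot,u_\theta)-\bar p\,a_{uu}(\cdot,u_\theta)\big]\dd\theta .
\]
By \eqref{eq:bounded}, $b_h$ and $\tilde b_h$ are nonnegative and uniformly
bounded, and $|c_h|$ is dominated by a fixed function in $L^r(\Omega)$. Apply
$R_h$ to the first two equations in \eqref{eq:system} and subtract them from
\eqref{eq:system_h}. This gives
\begin{align}
 \bar u_h-\bar u&=e_h+G_h\big(\bar z_h-\bar z-b_h(\bar u_h-\bar u)\big),
 \label{eq:error_u}\\
 \bar p_h-\bar p&=\tilde e_h
 +G_h\big(c_h(\bar u_h-R_h\bar u)-\tilde b_h(\bar p_h-\bar p)\big),
 \label{eq:error_p}
\end{align}
where $e_h:=R_h\bar u-\bar u$ and $\tilde e_h:=R_h\bar p-\bar p+G_h(c_he_h)$.

Now $\bar u=Gg$ with $g=\bar z-a(\cdot,\bar u)\in L^2(\Omega)$. Moreover,
\[
 \bar p=G\big(L_u(\cdot,0)-a_u(\cdot,\bar u)\bar p\big)+G(c\,Gg),\qquad
 c:=\int_0^1L_{uu}(\cdot,\theta\bar u)\dd\theta\in L^r(\Omega),
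\]
and the argument of the first $G$ lies in $L^2(\Omega)$. Theorems
\ref{thm:linear} and \ref{thm:rough} therefore yield
\begin{equation}\label{eq:consistency}
 \|e_h\|+\|\tilde e_h\|\lesssim h .
\end{equation}
Applying \eqref{eq:stability} to \eqref{eq:error_u}, and then to
\eqref{eq:error_p} with the help of \eqref{eq:multiplier}, we obtain
\begin{equation}\label{eq:apriori}
 \|\bar u_h-\bar u-e_h\|_s+\|\bar p_h-\bar p-\tilde e_h\|_s\lesssim\rho_h+h .
\end{equation}

\subsection{Error estimates}
We can now prove the main result.

\begin{theorem}[error estimate for the control]\label{thm:main}
Let $n\in\{2,3\}$ and $s\in(n/4,1)$. Let $\Omega$ be bounded and convex with $C^2$
boundary, and let \ref{A1}--\ref{A2} and \ref{B1}--\ref{B2} hold. Let $\bar z$ be a
local minimum that satisfies \eqref{eq:ssc}. Let $\bar z_h$ be discrete local
minima that satisfy \eqref{eq:bounded} and
$\|\bar z-\bar z_h\|_{L^2(\Omega_h)}\to0$ as $h\downarrow0$. Then there is
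$h_\star>0$ such that
\[
 \|\bar z-\bar z_h\|_{L^2(\Omega_h)}\lesssim h\qquad\forall h\le h_\star .
\]
\end{theorem}
\begin{proof}
Otherwise $h/\rho_h\to0$ along a sequence $h\downarrow0$. We pass to subsequences
without relabeling. The functions $v_h:=(\bar z_h-\bar z)/\rho_h$ have norm one,
so $v_h\rightharpoonup v$ in $L^2(\Omega)$ with $\|v\|\le1$.

\step{1} \emph{Linearization.} By \eqref{eq:consistency} and \eqref{eq:apriori},
$\bar u_h\to\bar u$ in $L^2(\Omega)$, and we may assume convergence a.e. Hence
$b_h$ and $\tilde b_h$ converge a.e.\ to $\bar b:=a_u(\cdot,\bar u)$. By dominated
convergence, $c_h\to\bar c:=L_{uu}(\cdot,\bar u)-\bar p\,a_{uu}(\cdot,\bar u)$ in
$L^r(\Omega)$.

Divide \eqref{eq:error_u} and \eqref{eq:error_p} by $\rho_h$. The terms
$e_h/\rho_h$ and $\tilde e_h/\rho_h$ tend to zero in $L^2(\Omega)$. Lemma
\ref{lem:convergence}, applied to the first equation, gives
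$(\bar u_h-R_h\bar u)/\rho_h\rightharpoonup K_{\bar b}v$ in $\Hs$. By
\eqref{eq:multiplier}, the lemma then applies to the second equation and gives
\[
 (\bar p_h-\bar p)/\rho_h\to q:=K_{\bar b}(\bar c\,K_{\bar b}v)
 \quad\text{in }L^2(\Omega).
\]
Since $\bar p\in H^1$, we have $\|P_h\bar p-\bar p\|_{L^2(\Omega_h)}\lesssim h$.
Also $P_h$ is a contraction on $L^2(\Omega)$, and $P_hq\to q$. Consequently,
\begin{equation}\label{eq:limit}
 q_h:=\mathbf 1_{\Omega_h}(P_h\bar p_h-\bar p)/\rho_h\to q\quad\text{in }L^2(\Omega).
\end{equation}

\step{2} \emph{The direction $v$ is critical.} The two sign conditions in
\eqref{eq:cone} hold for $v_h$ and pass to the weak limit. By \eqref{eq:limit}, we
may assume that $\rho_hq_h\to0$ a.e. Where $\bar p+\alpha\bar z\neq0$, the number
$-\bar p/\alpha$ lies outside $[\mathfrak a,\mathfrak b]$, and $\Pi$ is constant near
it. At almost every such point, the projection formulas in \eqref{eq:system} and
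\eqref{eq:system_h} thus give $v_h=0$ for all small $h$. Hence $v=0$ a.e.\ on that
set, and $v\in C_{\bar z}$.

\step{3} \emph{Contradiction.} For real $\xi$ and $\xi'$, we have
$(\Pi\xi-\Pi\xi')^2\le(\xi-\xi')(\Pi\xi-\Pi\xi')$. The projection formulas turn
this into $\alpha v_h^2\le-q_hv_h$ a.e. Integrating and using \eqref{eq:limit}, we
find $(q,v)\le-\alpha$. In particular $v\ne0$, whereas \eqref{eq:hessian} gives
\[
 j''(\bar z)v^2=\alpha\|v\|^2+(q,v)\le\alpha(\|v\|^2-1)\le0 .
\]
This contradicts \eqref{eq:ssc}.
\end{proof}

The bounds for the other two variables follow; compare \cite[Theorem 7.6]{O1}.

\begin{theorem}[error estimates for the state and adjoint state]
Under the assumptions of Theorem \ref{thm:main}, for all sufficiently small $h$,
\[
 \|\bar u-\bar u_h\|+\|\bar p-\bar p_h\|\lesssim h,\qquad
 \|\bar u-\bar u_h\|_s\lesssim h^{1/2}.
\]
If, in addition, $L_u(\cdot,\bar u)\in L^2(\Omega)$, then
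$\|\bar p-\bar p_h\|_s\lesssim h^{1/2}$.
\end{theorem}
\begin{proof}
Insert $\rho_h\lesssim h$ in \eqref{eq:apriori}. The $L^2$ bounds follow from
\eqref{eq:consistency}. By \eqref{eq:linear}, $\|e_h\|_s\lesssim h^{1/2}$, and
$\|R_h\bar p-\bar p\|_s\lesssim h^{1/2}$ under the additional assumption. Finally,
$\|G_h(c_he_h)\|_s\lesssim\|e_h\|_s$ by \eqref{eq:multiplier}.
\end{proof}

\end{document}
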